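# SL-KDE: Score-Localized Kernel Density Estimation in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that samples and a learned score function together give density estimates that avoid the curse of dimensionality and can be evaluated in polynomial time. Our method, score-localized kernel density estimation (SL-KDE), starts from a very wide kernel and narrows it in stages, moving the points along the score between stages. The score needs only $L^2$ accuracy $\varepsilon$ under the target, and it need not be a gradient. For mixtures of $k$ log-concave densities with arbitrary weights and overlaps, the squared Hellinger risk is $O(k/n)$ with an absolute constant, plus a term linear in $\varepsilon^2$. A self-correcting variant also removes the polynomial dependence on dimension from that term. For smooth strongly log-concave targets and their separated mixtures, it attains the optimal risk $k/n+\varepsilon^2$ up to one logarithm. In particular, one data point suffices to turn a learned score into a normalized estimate of such a unimodal density.

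## 1 Introduction

Kernel density estimation (KDE) returns a nonnegative, normalized function that is easy to evaluate, but its sample complexity is exponential in the dimension $d$. Shape constraints do not repair this. Even for log-concave densities, the minimax squared Hellinger risk is at least of order $n^{-2/(d+1)}$ when $d\ge2$ (Kim & Samworth, 2016).

Epstein et al. (2025) asked how much the score $s=\nabla\log p$ can help. Their estimator, SD-KDE, shifts each point by $\frac{h^2}{2}s$ before smoothing at bandwidth $h$. This improves the mean integrated squared error (MISE) from $n^{-4/(d+4)}$ to $n^{-8/(d+8)}$. The exponent still vanishes as $d$ grows, and the guarantee assumes the exact score. They suggest multi-step Langevin schemes as a way forward.

Two lines of work give guarantees for learned scores in high dimension. Langevin dynamics started from the data can sample from mixtures (Koehler & Vuong, 2023; Koehler et al., 2024), but it provides no density values. Diffusion models provide density values (Chewi et al., 2025), but they need scores across all noise levels. Integrating a single learned score does not work: it may fail to be a gradient, it is unconstrained away from typical points, and it does not determine the weights of separated modes.

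In this work, we show that the samples supply what the single score lacks. Our contributions are as follows.

1. We give a polynomial-time estimator (Algorithm 1) whose statistical error is $O(k/n)$ on mixtures of $k$ log-concave densities, in every dimension (Theorem 1). It also competes with every unbiased KDE built from log-concave kernels (Corollary 1).
2. We give a self-correcting version (Algorithm 2) in which score errors do not accumulate across stages. For separated strongly log-concave components, its risk depends on $d$ only through a logarithm (Theorem 2).
3. We check that both terms of this risk are necessary (Proposition 1).

## 2 Method and Theoretical Results

Let $x_1,\dots,x_n$ be i.i.d. from a smooth positive density $p$ on $\mathbb R^d$. We can evaluate a measurable vector field $\hat s$, chosen independently of these points, whose error $e=\hat s-s$ satisfies

$$p(|e|^2)\le\varepsilon^2. \tag{1}$$

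Here $\nu(f)=\int f\,d\nu$. The loss is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and $C,c>0$ denote absolute constants. Running time counts real arithmetic operations, random draws and evaluations of $\hat s$. Both algorithms take a curvature parameter $\alpha\ge0$ and a smoothness parameter $L$.

**From prediction to density estimation.** Fix precisions $0=t_0<t_1<\dots<t_M$, where $M$ is the first index with $t_M\ge ndL$. Put $\Delta_m=t_m-t_{m-1}$ and $\lambda_m=\alpha+t_m$. Let $g_m$ and $\varphi$ be the densities of $\mathcal N(0,I/\Delta_m)$ and $\mathcal N(0,I/t_M)$. For $u\in(\mathbb R^d)^M$, set $y_0=0$ and

$$y_m(u)=\frac1{t_m}\sum_{j\le m}\Delta_ju_j,\qquad r(u)=\frac1{\varphi(0)}\prod_{m=1}^Mg_m\big(u_m-y_M(u)\big).$$

Think of $u_1,\dots,u_M$ as noisy measurements of one point. Each algorithm builds a probability density $\hat F(u)$ by predicting every measurement from the earlier ones. We then draw independent $\zeta_m\sim g_m$ and return

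$$\hat p(x)=\frac{\hat F(u(x))}{r(u(x))},\qquad u_m(x)=x+\zeta_m-y_M(\zeta). \tag{2}$$

All internal randomness is drawn once, so $\hat p$ is a function of $x$.

A *run* at stage $m$ consists of $J$ steps of size $\delta_m=\tau_m/J$:

$$v\leftarrow v+\delta_m\hat b_m(v)+\sqrt{2\delta_m}\,\xi,\qquad \hat b_m(v)=\hat s(v)+t_m(y_m-v),\qquad \xi\sim\mathcal N(0,I).$$

This is the SD-KDE step with $h^2=2\delta_m$ and an added pull toward $y_m$. Let $Q_m(v,\cdot)$ be the law of the endpoint of a run from $v$.

> **Algorithm 1: SL-KDE**
>
> Start with the cloud $\mathcal C_1=\{x_1,\dots,x_n\}$. For $m=1,\dots,M$:
>
> 1. Form the KDE $\hat f_m=|\mathcal C_m|^{-1}\sum_{v\in\mathcal C_m}g_m(\cdot-v)$.
> 2. If $m<M$, generate the $N$ points of $\mathcal C_{m+1}$ independently. For each, pick $v\in\mathcal C_m$ with probability proportional to $g_m(u_m-v)$ and draw from $Q_m(v,\cdot)$.
>
> Return $\hat F(u)=\prod_m\hat f_m(u_m)$.

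With $M=1$, formula (2) is the ordinary Gaussian KDE.

**Definition.** Let $k\ge1$. We call $p$ a *$(k,\eta)$-mixture* if $p=\int p_z\,\mu(dz)$ and some function $\kappa\ge0$ with $\mu(\kappa)\le k$ has these properties:

- $p_z$ is $\alpha$-strongly log-concave whenever $\kappa(z)>0$;
- $\Pr[p_Z(X)>\kappa(Z)p(X)]\le\eta$ for $Z\sim\mu$ and $X\sim p_Z$.

The case $\alpha=0$ is plain log-concavity. A mixture of $k$ such densities with weights $w_z$ is a $(k,0)$-mixture, with $\kappa(z)=1/w_z$.

**Theorem 1 (Arbitrary overlaps).** *Assume (1) and*

$$p(|s|^2)\le dL,\qquad p(\|\nabla s\|_F^2)\le dL^2,\qquad p(|x|>R)\le1/n. \tag{3}$$

*Let $\Lambda=2\log(2nd(1+LR^2))$ and run Algorithm 1 with*

$$t_1=\frac1{32\Lambda R^2},\quad \Delta_{m+1}=\frac{t_m}{32\Lambda(2d+3\Lambda)},\quad \tau_m=\frac2{\lambda_m},\quad N=n^2M^2,\quad J=\big\lceil ndM(2+2L/t_1)^2\big\rceil.$$

*Each value of $\hat p$ takes time $\mathrm{poly}(n,d,LR^2)$. Whenever $p$ is a $(k,\eta)$-mixture,*

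$$\mathbb E H^2(\hat p,p)\le C\,\frac kn+Cd\Lambda^3\Big(\eta+\min\{\alpha^{-1},R^2\}\,\varepsilon^2\Big).$$

The algorithm is not told $k$, $\eta$, $\varepsilon$ or the components. The first two conditions in (3) hold if $s$ is $L$-Lipschitz. They also hold, with $L=3\sqrt d\,L_0$, for finite mixtures whose components have $L_0$-Lipschitz scores $s_z$. This follows from $\nabla s=\mathbb E[\nabla s_Z\mid X]+\mathrm{Cov}(s_Z\mid X)$ and the integration-by-parts bound $\mathbb E|s_Z(X)|^4\le3d^2L_0^2$.

**Corollary 1.** *Take $\alpha=0$ in Theorem 1.*

*(a) Let $p=\int p_z\,\mu(dz)$ with every $p_z$ log-concave. Let $\mathcal R_k$ be the risk of the oracle KDE $\frac1k\sum_{i\le k}p_{Z_i}$, where the $Z_i$ are i.i.d. from $\mu$. Then*

$$\mathbb EH^2(\hat p,p)\le Ck/n+Cd\Lambda^3(\mathcal R_k+R^2\varepsilon^2).$$

*(b) For any fixed $p$ with a Lipschitz score and an exponential moment, taking $R=O(\log n)$ gives risk $O\big((\log n)^{d+3}/n+(\log n)^5\varepsilon^2\big)$.*

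The factor $d$ in front of $\varepsilon^2$ arises because there are about $d$ stages. In each one, a few points may escape to regions where $\hat s$ is wrong. The second algorithm repairs this damage at every stage.

Its tool is a *paired run* from $(v,v')$. Two runs use the same noise, and after each step the second is moved toward the first by $\sqrt{\tau_m}/(100J)$, stopping if it reaches it. The pair *merges* if the endpoints coincide.

> **Algorithm 2: Self-correcting SL-KDE**
>
> For each $x_i$, draw a cloud of $N$ points from $Q_0(x_i,\cdot)$. Then, for $m=0,\dots,M-1$:
>
> 1. For each $v$ in the cloud, compute the robust mean (Lemma 4, with $\lambda=\lambda_m$) of $N$ draws from $Q_m(v,\cdot)$. Among these means, let $\hat a_m$ be the center of the smallest ball containing more than half of them.
> 2. Make $N$ paired runs from each ordered pair $(v,v')$ of cloud points. Say that $v$ *endorses* $v'$ if at least 97% of them merge.
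> 3. Choose a *leader* endorsed by more than half of the cloud, or any point if there is none. Replace the cloud by $N$ fresh draws from $Q_m(\text{leader},\cdot)$.
>
> Set $\hat F_i(u)=\prod_mg_m(u_m-\hat a_{m-1})$. Return $\hat F=\frac1n\sum_i\hat F_i$.

**Theorem 2 (Near-optimal dependence on the score error).** *Assume (1). Let $p=\sum_{z=1}^kw_zp_z$, where the $p_z$ are smooth and $0\prec\alpha I\preceq-\nabla s_z\preceq LI$. Define the overlap $\Phi=\mathbb E|s_Z(X)-s(X)|^2$. Let $K=3ndL/\alpha$ and run Algorithm 2 with*

$$\Delta_{m+1}=\lambda_m/K^3,\qquad \tau_m=C_1\log K/\lambda_m,\qquad N=J=2\lceil K^{C_2}\rceil,$$

*for suitable absolute constants $C_1,C_2$. Each value of $\hat p$ takes time $\mathrm{poly}(K)$, and*

$$\mathbb EH^2(\hat p,p)\le C\Big(\frac kn+\frac{\varepsilon^2+\Phi}{\alpha}\log K\Big).$$

*If $k=1$, then $\Phi=0$ and the bound already holds for $\hat F_1$, which uses one data point.*

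The overlap is small whenever the label can be decoded. Let $Z'$ be an independent copy of $Z$ given $X$. Then

$$\Phi\le2\,\mathbb E\big[|s_Z(X)|^2\mathbf 1_{Z\ne Z'}\big]\le4dL\sqrt{\Pr[Z\ne Z']}.$$

**Proposition 1 (Lower bound).** *Let $2\le k\le n$ and $0<\varepsilon\le1$. Consider mixtures of at most $k$ identity-covariance Gaussians with $\Phi\le\varepsilon^2$, together with fields $\hat s$ satisfying (1). Every estimator, regardless of its running time, has worst-case risk at least $c\,(k/n+\min\{\varepsilon^2,d/n\})$.*

The proofs are in Sections 3–6.

**Discussion.** With the exact score, Theorem 1 gives risk $Ck/n$ for nonparametric components, with no dimension factor, separation condition or minimum weight. Theorem 2 shows that score accuracy $\varepsilon^2\ll\alpha/\log K$ suffices, although $p(|s|^2)$ is at least $\alpha d$ when $k=1$. If a bound $p\le B$ is known, clipping $\hat p$ at $B$ gives a MISE of at most $4B$ times the risk.

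Both estimators are nonnegative. Averaged over the internal randomness, $\hat p$ is exactly a probability density, whatever $\hat s$ is. That density can be sampled by drawing $u\sim\hat F$ sequentially and returning $y_M(u)$.

## 3 Two Preliminary Lemmas

Let $X\sim p$, and let $U_m\sim g_m(\cdot-X)$ independently given $X$. Write $F$ for the density of $U$. The posterior of $X$ given $U_{\le m}=u_{\le m}$ is

$$\pi_m(x)\propto p(x)e^{-t_m|x-y_m|^2/2},$$

and its score is $b_m=\hat b_m-e$. For any fixed $f\ge0$ we have $\mathbb E\,\pi_m(f)=p(f)$. In the proofs, the algorithms receive the input $u=U$, which is independent of the data and of their internal randomness.

**Lemma 1.** *Let $\hat F$ be a random probability density independent of $\zeta$, and suppose $p(|s|^2)\le dL$. Then $\mathbb E_\zeta\int\hat p=1$ and*

$$\mathbb EH^2(\hat p,p)\le2\,\mathbb EH^2(\hat F,F)+1/(2n).$$

*Proof.* Completing the square gives $\prod_mg_m(u_m-x)=\varphi(y_M(u)-x)\,r(u)$. Hence $F(u)=(p*\varphi)(y_M(u))\,r(u)$.

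The vector $\zeta$ has density $\varphi(y_M(\zeta))r(\zeta)$. Its weighted mean $y_M(\zeta)$ has density $\varphi$ and is independent of the residuals $\zeta_m-y_M(\zeta)$. So for any $\Psi\ge0$,

$$\int\Psi(u)\,du=\mathbb E\frac{\Psi(\zeta)}{\varphi(y_M(\zeta))r(\zeta)}=\mathbb E_\zeta\int\frac{\Psi(u(x))}{r(u(x))}\,dx.$$

Taking $\Psi=\hat F$ proves the first claim. Taking $\Psi=(\sqrt{\hat F}-\sqrt F)^2$ gives $\mathbb E_\zeta H^2(\hat p,p*\varphi)=H^2(\hat F,F)$, because $y_M(u(x))=x$. By convexity of $H^2$,

$$H^2(p*\varphi,p)\le\iint|w\cdot\nabla\sqrt{p}(x)|^2\,dx\,\varphi(w)\,dw=\frac{p(|s|^2)}{4t_M}\le\frac1{4n}.$$

The triangle inequality finishes the proof. ∎

We use standard facts about the diffusion $dV=b_m(V)\,dt+\sqrt2\,dW$ (Bakry et al., 2014). Since $\pi_m$ is a smooth positive probability density, the diffusion does not explode, has transition densities, and is reversible for $\pi_m$. Its Dirichlet form is $\pi_m(|\nabla f|^2)$ on $H^1(\pi_m)$, where compactly supported smooth functions are dense.

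Let $P_m$ be its transition kernel at time $\tau_m$. At a fixed stage, let $\mathbf P_v$ be its law at the times $0,\delta_m,\dots,\tau_m$ when started from $v$. Let $\mathbf Q_v$ be the law of a whole run from $v$.

**Lemma 2.**

$$\int\mathrm{KL}(\mathbf P_v\|\mathbf Q_v)\,\pi_m(dv)\le\frac{\tau_m}2\Big(\pi_m(|e|^2)+\delta_m\,\pi_m(\|\nabla b_m\|_F^2)\Big).$$

*Proof.* Start $V$ from $\pi_m$. We apply the chain rule and the entropy form of Girsanov's theorem, which needs no Novikov condition (Lehec, 2013). The left side is then at most

$$\frac J4\int_0^{\delta_m}\mathbb E|b_m(V_t)-\hat b_m(V_0)|^2\,dt.$$

Reversibility and the spectral theorem give $\mathbb E|b_m(V_t)-b_m(V_0)|^2\le2t\,\pi_m(\|\nabla b_m\|_F^2)$. Now use $|x+y|^2\le2|x|^2+2|y|^2$. ∎

## 4 Proof of Theorem 1

The precisions grow geometrically, so

$$M\le Cd\Lambda^3,\qquad Me^{-\Lambda}\le C/n,\qquad T:=\sum_{m=1}^{M-1}\tau_m\le Cd\Lambda^3\min\{\alpha^{-1},R^2\}.$$

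The running time is polynomial in $d,M,N,J$, and therefore in $n,d,LR^2$. By Lemma 1, it suffices to prove

$$\mathbb EH^2(\hat F,F)\le C(k/n+M\eta+T\varepsilon^2). \tag{4}$$

Let $\mathbb P$ be the law of the hidden chain

$$X_1\sim p,\qquad U_m\sim g_m(\cdot-X_m),\qquad X_{m+1}\sim P_m(X_m,\cdot).$$

The kernel $P_m$ preserves $\pi_m$. By induction, both $X_m$ and $X_{m+1}$ have conditional law $\pi_m$ given $U_{\le m}$. Thus $U\sim F$, and $(U_{\le m},X_{m+1})$ has the law of $(U_{\le m},X)$ from Section 3.

Let $\mathbb Q$ be the law of the same chain with $Q_m$ in place of $P_m$. By (3), $\mathbb E\,\pi_m(\|\nabla b_m\|_F^2)\le d(L+t_m)^2$. Lemma 2 and the choice of $J$ then give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le T\varepsilon^2+1/n. \tag{5}$$

Finally, write

$$G_m(x)=\frac{\pi_m(x)}{\pi_{m-1}(x)}=\frac{g_m(u_m-x)}{(\pi_{m-1}*g_m)(u_m)}.$$

**Step 1: each measurement carries little information.** We claim that

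$$\mathbb P[G_m(X_m)>6\text{ for some }m]\le C/n. \tag{6}$$

Let $B$ be the ball about $y_{m-1}$ of radius $\rho=(32\Lambda\Delta_m)^{-1/2}$. For $m=1$ we have $\rho=R$, so $X_1\notin B$ with probability at most $q_1=1/n$.

For $m\ge2$, the variable $t_{m-1}|X_m-y_{m-1}|^2$ is $\chi^2_d$, and $t_{m-1}\rho^2=2d+3\Lambda$. So $X_m\notin B$ with probability at most $q_m=e^{-\Lambda}$ (Laurent & Massart, 2000). In both cases, Markov's inequality shows that $\pi_{m-1}(B)<1/2$ with probability at most $2q_m$.

Suppose neither event occurs. Write $U_m=X_m+\Delta_m^{-1/2}\xi$, and let $\bar x$ be the mean of $\pi_{m-1}$ conditioned on $B$. Jensen's inequality gives

$$1/G_m(X_m)\ge\tfrac12\exp\big(-2\Delta_m\rho^2-\sqrt{\Delta_m}\,\xi\cdot(X_m-\bar x)\big).$$

Here $2\Delta_m\rho^2\le1/2$. The term $\sqrt{\Delta_m}\,\xi\cdot(X_m-\bar x)$ is conditionally a centered Gaussian of variance at most $1/(8\Lambda)$. It exceeds $1/2$ with probability at most $e^{-\Lambda}$, and otherwise $G_m(X_m)\le2\exp(1)<6$. A union bound proves (6).

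**Step 2: the diffusion forgets everything except the component.** Define

$$\varrho_z=p_z/p,\qquad \varrho_z^+=\varrho_z\mathbf 1\{\varrho_z\le\kappa(z)\},\qquad \omega=\int(\varrho_z-\varrho_z^+)\,\mu(dz).$$

Then $\int\varrho_z\,\mu(dz)=1$, $0\le\omega\le1$ and $p(\omega)\le\eta$.

Fix $m\ge1$ and $u_{\le m}$, and write $\pi=\pi_m$ and $\lambda=\lambda_m$. If $\kappa(z)>0$, the density proportional to $\varrho_z\pi$ is $\lambda$-strongly log-concave. Its Poincaré inequality and Cauchy–Schwarz give

$$
\begin{aligned}
\pi(\varrho_zf^2)&\le\frac{\pi(\varrho_z|\nabla f|^2)}\lambda+\frac{\pi(\varrho_zf)^2}{\pi(\varrho_z)}\\
&\le\frac{\pi(\varrho_z|\nabla f|^2)}\lambda+\frac{2\pi(\varrho_z^+f)^2}{\pi(\varrho_z)}+2\pi\big((\varrho_z-\varrho_z^+)f^2\big).
\end{aligned}
$$

The final bound is trivial if $\kappa(z)=0$. Integrating over $z$, we obtain

$$\pi(f^2)\le\frac{\pi(|\nabla f|^2+2\lambda\omega f^2)}\lambda+I(f),\qquad I(f):=2\int\frac{\pi(\varrho_z^+f)^2}{\pi(\varrho_z)}\,\mu(dz). \tag{7}$$

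Call a bounded random function $f\ge0$ *admissible* if $\pi(f)\le1$ always and $\mathbb Ef(x)\le1$ for all $x$. For such $f$,

$$\pi(\varrho_z^+f)^2\le\pi(f)\,\pi((\varrho_z^+)^2f)\le\kappa(z)\,\pi(\varrho_zf).$$

It follows that $\mathbb EI(f)\le2k$.

Let $S^t$ be the semigroup of the diffusion killed at rate $2\lambda\omega$. It is symmetric and sub-Markov, so it preserves admissibility. Its quadratic form is the numerator of the first term on the right of (7). For $f_t=S^tf$, this gives

$$\frac d{dt}\pi(f_t^2)\le-2\lambda\big(\pi(f_t^2)-I(f_t)\big).$$

Apply Grönwall's inequality and take expectations. With $S_m=S^{\tau_m}$, every admissible $f$ satisfies

$$\mathbb E\,\pi((S_mf)^2)\le2k+e^{-4}\,\mathbb E\,\pi(f^2). \tag{8}$$

Now define functions of $x$, depending on $u$, by

$$h_M=G_M\mathbf 1\{G_M\le6\},\qquad h_m=G_m\mathbf 1\{G_m\le6\}\,S_mh_{m+1}.$$

We have $\pi_{m-1}G_m=\pi_m$, $\pi_mS_m\le\pi_m$ and $\mathbb E[G_m(x)\mid U_{<m}]=1$. Backward induction therefore gives $\pi_{m-1}(h_m)\le1$ and $\mathbb E[h_m(x)\mid U_{<m}]\le1$. So $h_{m+1}$ is admissible conditionally on $U_{\le m}$.

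By (8), the numbers $A_m=\mathbb E\,\pi_{m-1}(h_m^2)$ satisfy $A_M\le6$ and $A_m\le6(2k+e^{-4}A_{m+1})$. Hence

$$A_m\le24k\quad\text{for all }m. \tag{9}$$

**Step 3: passing to the learned score.** Let $\mathbb P^-\le\mathbb P$ be obtained by replacing each $P_m$ with $S_m$ and discarding paths with some $G_m(X_m)>6$. The killing probability at stage $m$ is at most $2\lambda_m\tau_m\,p(\omega)\le4\eta$. Writing $|\mathbb P^-|$ for the total mass, (5) and (6) give

$$\vartheta:=1-|\mathbb P^-|+\mathrm{KL}(\mathbb P\|\mathbb Q)\le C(1/n+M\eta+T\varepsilon^2).$$

Each $Q_j(x,\cdot)$ has a positive density, so we may define

$$\ell_m=\prod_{j\le m}\mathbf 1\{G_j(X_j)\le6\}\prod_{j<m}\frac{dS_j(X_j,\cdot)}{dQ_j(X_j,\cdot)}(X_{j+1}).$$

Both $\ell_m$ and $\sqrt{\ell_m}$ are $\mathbb Q$-supermartingales, and $\ell_M=d\mathbb P^-/d\mathbb Q$.

Let $\mathcal A$ be the event that $\ell_m\in[1/4,4]$ for all $m$. Let $\sigma$ be the first exit time from this interval, capped at $M$. Optional stopping and $H^2\le\mathrm{KL}$ give

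$$\tfrac14\mathbb Q(\mathcal A^c)\le\mathbb E_{\mathbb Q}(\sqrt{\ell_\sigma}-1)^2\le2-2\mathbb E_{\mathbb Q}\sqrt{\ell_M}=H^2(\mathbb P^-,\mathbb Q)+1-|\mathbb P^-|\le3\vartheta. \tag{10}$$

**Step 4: the cloud.** Fix $u$. Attach to each point of $\mathcal C_m$ its line of ancestors $v_{1:m}$. Put $W_0=1$ and

$$W_m=\prod_{j\le m}\frac1{|\mathcal C_j|}\sum_{v\in\mathcal C_j}G_j(v),\qquad \Gamma_m(\psi)=\frac{W_{m-1}}{|\mathcal C_m|}\sum_{\mathcal C_m}\psi(v_{1:m}).$$

Then $W_M=\hat F/F$. Each $W_m$ is a likelihood ratio for $U_{\le m}$, so $\mathbb EW_m=1$ when $U\sim F$.

Define functions of ancestral lines by

$$\psi_M=G_M(v_M)\mathbf 1_{\mathcal A},\qquad \psi_m(v_{1:m})=G_m(v_m)\int\psi_{m+1}(v_{1:m},v)\,Q_m(v_m,dv).$$

Let $Y_0=p(\psi_1)$ and $Y_m=\Gamma_m(\psi_m)$. Given the earlier clouds, the lines in $\mathcal C_{m+1}$ are i.i.d., and $\Gamma_{m+1}(\psi)$ has mean $\Gamma_m(G_mQ_m\psi)$ for any $\psi\ge0$. The first cloud is i.i.d. from $p$. Therefore $(Y_m)$ is a martingale, and

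$$\mathbb E[(Y_m-Y_{m-1})^2\mid\text{past}]\le\frac{W_{m-1}}{|\mathcal C_m|}\,\mathbb E[\Gamma_m(\psi_m^2)\mid\text{past}]. \tag{11}$$

On $\mathcal A$ we have $\ell_m\ge1/4$ and $\ell_M/\ell_m\ge1/16$. Thus $\psi_m\le16\,h_m(v_m)\mathbf 1\{\ell_m\ge1/4\}$, which implies $\psi_m^2\le1024\,\ell_m\,h_m(v_m)^2$. Iterating the formula for the mean gives

$$\mathbb E[\Gamma_m(\psi_m^2)\mid u]\le1024\,p(G_1S_1\cdots G_{m-1}S_{m-1}h_m^2)\le1024\,\pi_{m-1}(h_m^2).$$

Now average over $U$ and use (9). For $m\ge2$, take square roots in (11) and apply Cauchy–Schwarz with $\mathbb EW_{m-1}=1$. This yields

$$\mathbb E(Y_1-Y_0)^2\le Ck/n,\qquad \mathbb E|Y_M-Y_1|\le CM\sqrt{k/N}\le Ck/n. \tag{12}$$

It remains to control the two ends of the martingale. The function $Y_0F$ is the $u$-marginal of $\mathbf 1_{\mathcal A}\mathbb Q$, and $Y_0\le4p(h_1)\le4$. By data processing and (10),

$$\mathbb E(Y_0-1)^2\le9\,\mathbb E(\sqrt{Y_0}-1)^2\le9H^2(\mathbf 1_{\mathcal A}\mathbb Q,\mathbb P)\le C\vartheta.$$

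Also $Y_M\le W_M$, so $\mathbb E|W_M-Y_M|=1-\mathbb EY_0=\mathbb Q(\mathcal A^c)\le12\vartheta$. Combining these bounds with (12),

$$\mathbb EH^2(\hat F,F)=\mathbb E(\sqrt{W_M}-1)^2\le2\,\mathbb E|W_M-Y_1|+2\,\mathbb E(Y_1-1)^2\le C(k/n+\vartheta).$$

This is (4). ∎

## 5 Proof of Theorem 2

Steps 1–4 treat $k=1$ and the predictor $\hat F_1$. Put $\theta=K^{-3}$, so that $M\theta\le C\log K$. We choose a small absolute constant $c_0$, then $C_1$ large, then $C_2$ large. Set $\gamma=K^{-C_1/2}\le c_0/200$.

The posterior $\pi_m$ is $\lambda_m$-strongly log-concave, with condition number at most $L/\alpha$. Let $a_m$ be its mean. We use the following standard consequences (Bakry et al., 2014; Altschuler & Chewi, 2023):

- $\pi_m(\exp(w\cdot(x-a_m)))\le\exp(|w|^2/(2\lambda_m))$, and in particular $\mathrm{Cov}(\pi_m)\preceq I/\lambda_m$;
- $\mathrm{KL}(\nu\|\pi_m)\le\nu(|\nabla\log(\nu/\pi_m)|^2)/(2\lambda_m)$;
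- $\mathrm{KL}(P_m(v,\cdot)\|P_m(v',\cdot))\le\lambda_m|v-v'|^2/\big(2(e^{2\lambda_m\tau_m}-1)\big)$.

**Step 1: good points and regular stages.** Measure the quality of a starting point at stage $m$ by

$$B_m(v)=\mathrm{KL}(\mathbf P_v\|\mathbf Q_v)+\mathbb E_{\mathbf P_v}\mathcal E+H^2(P_m(v,\cdot),\pi_m)+\lambda_me^{-\lambda_m\tau_m}|v-a_m|^2.$$

Here $\mathcal E=\delta_m\sum_{j<J}|e(v_j)|^2$ is the score error along a trajectory $v_0,\dots,v_J$. Lemma 2, stationarity and the facts above give

$$\pi_m(B_m)\le\tfrac32\tau_m\pi_m(|e|^2)+\frac{dK^2(C_1\log K)^2}{J}+2dK^{-C_1}\le\beta_m,$$

where $\beta_m:=2\tau_m\pi_m(|e|^2)+\gamma$.

Call $v$ *good* if $B_m(v)\le100\beta_m$. Good points have $\pi_m$-probability at least $0.99$. Call stage $m$ *regular* if $100\beta_m\le c_0$ and $\mathrm{TV}(\pi_m,\pi_{m-1})\le0.01$, with $\pi_{-1}=\pi_0$. We claim that

$$\Pr[\text{some stage is irregular, or }B_0(x_1)>c_0]\le C\Big(\frac{\varepsilon^2\log K}\alpha+\frac1n\Big). \tag{13}$$

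The sequence $\pi_m(|e|^2)$ is a nonnegative martingale with mean at most $\varepsilon^2$, and $\tau_m\le C_1\log K/\alpha$. Doob's maximal inequality therefore handles the condition $100\beta_m\le c_0$ at all stages at once.

For the second condition, write $U_m=X+\Delta_m^{-1/2}\xi$. The log-Sobolev inequality gives

$$\mathrm{KL}(\pi_m\|\pi_{m-1})\le\tfrac\theta2\,\mathbb E[|\xi|^2\mid U_{\le m}].$$

The right side has second moment at most $\theta^2d^2$. By the inequalities of Pinsker and Markov, the condition fails at some stage with probability at most $CM\theta^2d^2\le C/n$. Finally, $\Pr[B_0(x_1)>c_0]\le\beta_0/c_0$. This proves (13).

**Step 2: the merging test.** Let $q(v,v')$ be the probability that a paired run merges.

**Lemma 3.** *(a) For all $v,v'$ and any $\hat s$,*

$$\mathrm{TV}(Q_m(v,\cdot),Q_m(v',\cdot))\le1-q(v,v')+0.01.$$

*(b) If $B_m(v)\le c_0$ and $B_m(v')\le c_0$, then $q(v,v')\ge0.98$.*

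*Proof.* Drop the index $m$ and put $\rho=\sqrt\tau/(100J)$. The first trajectory has law $\mathbf Q_v$. The common noise cancels in the difference of the trajectories, so each extra move is determined before that step's noise is drawn. The move has length at most $\rho$.

By the chain rule, the second trajectory has relative entropy at most $J\rho^2/(4\delta)=10^{-4}/4$ with respect to $\mathbf Q_{v'}$. Its law is therefore within $0.01$ of $\mathbf Q_{v'}$ in total variation. The coupling inequality gives (a).

For (b), let $D_j=|v_j-v_j'|$. Since $\delta\le1/(L+t_m)$, the map $x\mapsto x+\delta b(x)$ is $(1-\lambda\delta)$-Lipschitz. Thus

$$D_{j+1}\le\big((1-\lambda\delta)D_j+\delta|e(v_j)|+\delta|e(v_j')|-\rho\big)_+.$$

Trajectories that meet stay together, so if the pair fails to merge then every $D_j$ is positive. Use the contraction in the first $J/2$ steps and the term $-\rho$ in the last $J/2$. By Cauchy–Schwarz,

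$$0<D_J\le e^{-\lambda\tau/2}D_0+\sqrt\tau\big(\sqrt{\mathcal E}+\sqrt{\mathcal E'}\big)-\sqrt\tau/200,$$

where $\mathcal E,\mathcal E'$ are the errors along the two trajectories.

The last term in the definition of $B_m$ gives $e^{-\lambda\tau/2}D_0\le2\sqrt{c_0/\lambda}\le2\sqrt{c_0\tau}$. For small $c_0$, failure therefore requires $\max\{\mathcal E,\mathcal E'\}>10^{-6}$. By the inequalities of Markov and Pinsker,

$$\mathbf Q_v(\mathcal E>10^{-6})\le10^6c_0+\sqrt{c_0},$$

and the same holds for $v'$. The failure probability is at most $2(10^6c_0+\sqrt{c_0})+0.01\le0.02$. ∎

**Step 3: estimating the posterior means.** We use the following result (Steinhardt et al., 2018; see also Diakonikolas et al., 2017). Suppose that among $N$ points, a subset of at least $(1-\chi)N$ has empirical covariance at most $\varsigma^2I$, where $\chi\le1/4$. Given $\varsigma$ and $\chi$, a polynomial-time algorithm returns a point within $C\varsigma\sqrt\chi$ of the mean of that subset.

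The fraction $\chi$ need not be known. Run the algorithm for each multiple of $1/N$ in $[0,1/4]$. Keep the smallest value whose error ball meets those of all larger values. The true value qualifies, so this at most triples the error.

**Lemma 4.** *Let $\pi$ be $\lambda$-strongly log-concave with mean $a$, and let $H^2(\nu,\pi)\le\beta\le c$. Given $N\ge Cd^2/\beta$ draws from $\nu$, the above algorithm with $\varsigma^2=6/\lambda$ returns a point within $C\sqrt{\beta/\lambda}$ of $a$ with probability at least $0.9$.*

*Proof.* Let $S=\{x:\nu(x)\le4\pi(x)\}$ and $\nu'=\nu(\cdot\mid S)$. Outside $S$ we have $\sqrt\nu-\sqrt\pi\ge\sqrt\nu/2$, so $\nu(S^c)\le4\beta$. Hence $\nu'\le5\pi$ and $H^2(\nu',\pi)\le C\beta$. For $f(x)=w\cdot(x-a)$ with $|w|=1$, Cauchy–Schwarz gives

$$|\nu'(f)|\le H(\nu',\pi)\sqrt{2\nu'(f^2)+2\pi(f^2)}\le C\sqrt{\beta/\lambda}.$$

With probability at least $0.95$, at most a fraction $80\beta$ of the draws lie outside $S$. The others are i.i.d. from $\nu'$, and $\nu'(|x-a|^4)\le Cd^2/\lambda^2$.

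Apply Chebyshev's inequality in the Euclidean and Frobenius norms to these draws. With conditional probability at least $0.95$, their mean is within $\sqrt{\beta/\lambda}$ of that of $\nu'$, and their second moment matrix about $a$ is at most $6I/\lambda$. The cited result now applies. ∎

Condition on $U$ and $x_1$ outside the event in (13). We show by induction that, with high probability, the cloud at stage $m$ is drawn from a law within $0.06$ of $\pi_{m-1}$ in total variation. For every $v$,

$$H^2(Q_m(v,\cdot),\pi_m)\le2B_m(v). \tag{14}$$

So $B_m(v)\le c_0$ implies $\mathrm{TV}(Q_m(v,\cdot),\pi_m)\le0.01$. This settles $m=0$.

Suppose the claim holds at stage $m$. By regularity, each cloud point is good with probability at least $0.92$. Hoeffding's inequality, (14) and Lemma 4 show that the following hold except with probability $CN^2e^{-cN}$:

1. At least $0.8N$ cloud points are good.
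2. More than half of the robust means lie within $C\sqrt{\beta_m/\lambda_m}$ of $a_m$.
3. Every empirical merging frequency is within $0.01$ of its expectation.

By Lemma 3(b), good points endorse one another, so some point has a majority. Any point with a majority is endorsed by a good point $v$, and then $q(v,\text{leader})\ge0.96$. Lemma 3(a) and (14) give

$$\mathrm{TV}(Q_m(\text{leader},\cdot),\pi_m)\le0.05+0.01.$$

This closes the induction, even if the leader is not itself good.

Any two majorities intersect. Item 2 therefore implies, for an absolute constant $C_3$,

$$|\hat a_m-a_m|^2\le C_3\beta_m/\lambda_m. \tag{15}$$

Since $MN^2e^{-cN}\le C/n$, the probability that (15) fails for some $m$ is at most $C(\varepsilon^2\log K/\alpha+1/n)$.

**Step 4: from means to densities.** Let $X',X''$ be independent draws from $\pi_m$. A Gaussian integral gives

$$1+\chi^2\big(\pi_m*g_{m+1}\,\|\,g_{m+1}(\cdot-a_m)\big)=\mathbb E\exp\big(\Delta_{m+1}(X'-a_m)\cdot(X''-a_m)\big).$$

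By the sub-Gaussian bound, replacing $X'-a_m$ and then $X''-a_m$ with independent $\mathcal N(0,I/\lambda_m)$ vectors can only increase the right side. It is therefore at most $(1-\theta^2)^{-d/2}$. Since $\mathrm{KL}\le\log(1+\chi^2)$ and $\pi_m*g_{m+1}$ has mean $a_m$, every $a$ satisfies

$$\mathrm{KL}\big(\pi_m*g_{m+1}\,\|\,g_{m+1}(\cdot-a)\big)\le d\theta^2+\tfrac12\theta\lambda_m|a-a_m|^2.$$

Define $\tilde F$ in the same way as $\hat F_1$, but use $a_m$ in place of $\hat a_m$ whenever (15) fails. This choice depends on $u$ only through $u_{\le m}$, so $\tilde F$ is a probability density. Using the chain rule and $\theta\sum_m\lambda_m^{-1}\le2/\alpha$,

$$\mathbb E\,\mathrm{KL}(F\|\tilde F)\le Md\theta^2+C\theta\sum_{m<M}\mathbb E\beta_m\le C\Big(\frac1n+\frac{\varepsilon^2\log K}\alpha\Big).$$

The densities $\hat F_1$ and $\tilde F$ agree outside the set $\mathcal B$ of inputs where (15) fails for some $m$. They therefore give $\mathcal B$ the same mass, and

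$$H^2(\hat F_1,\tilde F)\le2\tilde F(\mathcal B)\le4F(\mathcal B)+4H^2(F,\tilde F).$$

Step 3 bounds $\mathbb EF(\mathcal B)$. The triangle inequality and Lemma 1 now prove the theorem for $k=1$.

**Step 5: mixtures.** Let $Z_i$ be the label of $x_i$, and let $\hat p_i$ be the estimate (2) built from $\hat F_i$. Then $\hat p=\frac1n\sum_i\hat p_i$.

Given $Z_i=z$, the case $k=1$ applies to $p_z$ with squared score error $p_z(|\hat s-s_z|^2)$. The average of this error over $z$ is at most $2\varepsilon^2+2\Phi$. By joint convexity of $H^2$,

$$\mathbb EH^2\Big(\hat p,\frac1n\sum_ip_{Z_i}\Big)\le C\Big(\frac1n+\frac{\varepsilon^2+\Phi}\alpha\log K\Big).$$

If $\hat w$ denotes the vector of label frequencies, then

$$\mathbb EH^2\Big(\frac1n\sum_ip_{Z_i},\,p\Big)\le\mathbb E\chi^2(\hat w\|w)\le\frac{k-1}n.$$

The triangle inequality gives the risk bound. All loop lengths are polynomial in $K$, which gives the running time. ∎

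## 6 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* (a) Let $\tilde p$ be the oracle KDE, and set

$$\eta=\Pr[p_Z(X)>4k\,p(X)],\qquad B=\bigcup_{i\le k}\{p_{Z_i}>4k\,p\}.$$

Then $\mathbb E\tilde p(B)\ge\eta$, while $\mathbb Ep(B)\le k\cdot\eta/(4k)=\eta/4$. The triangle inequality in $L^2$ gives $\mathcal R_k\ge(\sqrt\eta-\sqrt{\eta/4})^2=\eta/4$. So $p$ is a $(4k,4\mathcal R_k)$-mixture.

(b) Let $s$ be $L$-Lipschitz and put $Z=X+L^{-1/2}\xi$. The conditional densities $p_z\propto p(x)e^{-L|x-z|^2/2}$ are log-concave. If $\mu(z)$ is the density of $Z$, then $p_z/p\le(L/2\pi)^{d/2}/\mu(z)$.

Choose a ball of radius $O(\log n)$ that contains $Z$ with probability at least $1-1/n$. Let $\kappa$ equal the above bound on this ball and vanish elsewhere. Then $k=O(\log^dn)$ and $\eta\le1/n$. ∎

*Proof of Proposition 1.* We use Assouad's lemma in the following form (Tsybakov, 2009). Suppose densities indexed by $\sigma\in\{\pm1\}^m$ have pairwise $H^2$ at least $\varsigma$ times the Hamming distance, and at most $1/n$ between neighbors. Then the minimax risk is at least $cm\varsigma$.

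First take $\mathcal N(a\sigma,I)$ with $m=d$, $a^2=\min\{\varepsilon^2/d,1/n\}$ and $\hat s(x)=-x$. Here $\varsigma=ca^2$, which gives the second term.

Next take $k$ Gaussians with means spaced $D$ apart on a line. Group them into $m=\lfloor k/2\rfloor$ pairs with weights $(1\pm a\sigma_j)/k$, where $a^2=k/(8n)$. A leftover component gets weight $1/k$. Let $\hat s$ be the score of the equal-weight mixture.

As $D\to\infty$, the score error and $\Phi$ tend to zero, and the Hellinger distances tend to those of the weight vectors. For large $D$ the lemma applies with $\varsigma=c/n$, which gives the first term. ∎

The second construction is the reduction to a discrete distribution noted by Koehler et al. (2024).

## 7 Additional Discussion

**Connections to Langevin dynamics and particle methods.** The posteriors $\pi_m$ form the stochastic localization process of Eldan (2013). Formula (2) is a path likelihood ratio of the kind used for diffusion models since Sohl-Dickstein et al. (2015). Xun et al. (2025) anneal along noisy measurements to keep Langevin dynamics where the score is accurate. They do so for posterior sampling with globally or locally log-concave priors and $L^4$-accurate diffusion scores.

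Algorithm 1 is a resample-move particle filter (Gilks & Berzuini, 2001), and the martingale in Step 4 of Section 4 is classical (Del Moral, 2004). Inequality (7) adapts the mixture decomposition of Ge et al. (2018). Lee & Santana-Gijzen (2024) use such decompositions to analyze particle methods, assuming bounded density ratios and a lower bound on all intermediate mixture weights. Here those weights can be exponentially small. Averaging over future measurements, as in (9), replaces that assumption.

The paired run is a coupling by change of measure (Arnaudon et al., 2006; Altschuler & Chewi, 2023). It is usually a proof device. Algorithm 2 executes it as a test that stays valid for an arbitrary score, and combines it with majority restoration in the spirit of von Neumann (1956). Some protection is needed, since Langevin dynamics from a general starting point is not robust to $L^2$ score error (Cao et al., 2026).

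**Score-based and sample-based density estimation.** Moving data before smoothing is known as data sharpening (Choi & Hall, 1999; Hall & Minnotte, 2002). Botev et al. (2010) use diffusion kernels in low dimension. Efficient estimators that use samples alone exist for parametric classes such as Gaussian location mixtures (Tuan & Hiep, 2026).

The closest result with our inputs is that of Koehler et al. (2024). They obtain a sampler with total variation error $\epsilon$ from $O(k\log k/\epsilon^2)$ data points and an accurate score, under weaker assumptions on the components. Our estimators also return density values. To our knowledge, they are the first to do so in polynomial time for these nonparametric classes from a single $L^2$-accurate score.

## 8 Conclusion

For mixtures of log-concave densities, a score function changes what governs the sample complexity of density estimation. The number of components takes the place of the exponential dependence on dimension. The resulting estimate is computable in polynomial time from a learned score. For separated strongly log-concave components, its error is optimal up to a logarithm in both the sample size and the score accuracy.

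**Limitations.** For heavily overlapping components, our bound keeps the factor $d\Lambda^3$ in front of $\varepsilon^2$, and we do not know whether an efficient estimator can avoid it. The running times are polynomials of high degree, whereas SD-KDE uses one score evaluation per point, and we report no experiments. The algorithms need the bounds $\alpha$ and $L$, and Algorithm 1 also needs $R$. The score must be independent of the $n$ data points, which can be arranged by sample splitting.

## References

- J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
- M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
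- Z. Botev, J. Grotowski and D. Kroese. Kernel density estimation via diffusion. *Ann. Statist.*, 2010.
- D. Y. Cao, A. Y. Chen, K. Sridharan and Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.
- S. Chewi, A. Kalavasis, A. Mehrotra and O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
- E. Choi and P. Hall. Data sharpening as a prelude to density estimation. *Biometrika*, 1999.
- P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- E. L. Epstein, R. Dwaraknath, T. Sornwanee, J. Winnicki and J. W. Liu. SD-KDE: Score-debiased kernel density estimation. arXiv:2504.19084, 2025.
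- R. Ge, H. Lee and A. Risteski. Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793, 2018.
- W. Gilks and C. Berzuini. Following a moving target: Monte Carlo inference for dynamic Bayesian models. *JRSS B*, 2001.
- P. Hall and M. Minnotte. High order data sharpening for density estimation. *JRSS B*, 2002.
- A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.
- F. Koehler, H. Lee and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.
- F. Koehler and T.-D. Vuong. Sampling multimodal distributions with the vanilla score. arXiv:2310.01762, 2023.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- H. Lee and M. Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553, 2024.
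- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*, 2015.
- J. Steinhardt, M. Charikar and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- D. N. Tuan and D. Q. Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
- Z. Xun, S. Gupta and E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324, 2025.
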